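# Near-Optimal Constrained Serial Dictatorships under Mallows Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained serial dictatorship, agents take turns, and each picks a prescribed number of goods. Bouveret, Gilbert, Lang and Méroué showed how to choose these numbers to maximize ex ante utilitarian or Nash social welfare when the preference distribution is *prefix independent*. The Mallows model is not, and they left both problems open for it. We give approximation schemes for both, for any number of agents with i.i.d. Mallows rankings and any nonnegative, non-increasing scoring vector. For each fixed dispersion, we obtain a deterministic fully polynomial-time approximation scheme for utilitarian, Nash and egalitarian welfare. When the dispersion is part of the input, we obtain randomized $(1-\epsilon)$-approximations in time $f(\epsilon)$ times a fixed polynomial, with Nash welfare measured by the geometric mean. We also refute their conjecture that, under prefix independence, some Nash-optimal sequence is always non-decreasing.

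## 1 Introduction

A designer who allocates indivisible goods and insists on strategyproofness has few mechanisms to choose from. Under some further axioms, only *constrained serial dictatorships* (CSDs) remain [14]: the first agent picks $k_1$ goods, the second picks $k_2$ of those left, and so on. Fairness and efficiency then rest entirely on the quotas. *Can good quotas be computed when the agents' rankings are noisy copies of a common ranking?*

Bouveret, Gilbert, Lang and Méroué [2] evaluate a CSD through a scoring vector, a distribution over rankings and a social welfare functional. Their dynamic program finds optimal quotas from expected utilities, provided that an agent's expected utility depends only on her quota and on the total number of goods taken before her. This condition, prefix independence, holds for full correlation, impartial culture and the Plackett–Luce model.

It fails for the Mallows model, already with three goods [2]. If two goods are gone when Cleo's turn comes, her prospects depend on whether Ada took both, or Ada and Ben took one each. With many agents, there are exponentially many such histories. For this model, [2] approximates egalitarian welfare by sampling, and leaves utilitarian and Nash welfare open.

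We show that a short summary of the history suffices for approximation. With $m$ goods, dispersion $\phi$ and an arbitrary scoring vector, our results are as follows.

- **Fixed $\phi$** (Theorem 1). All three welfare notions admit a deterministic fully polynomial-time approximation scheme (FPTAS). It is enough to remember the last quota and how the preceding $O_\phi(\log(m/\epsilon))$ picks were divided.
- **$\phi$ in the input** (Theorem 2). Utilitarian welfare and the geometric mean of the utilities admit randomized schemes with running time $f(\epsilon)$ times a fixed polynomial. For egalitarian welfare, the randomized scheme is fully polynomial.

All guarantees are multiplicative, even when some expected utilities are exponentially small.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives the algorithms, using an oracle for expected utilities that Section 5 constructs. Section 6 contains the counterexample to the conjecture. The appendix supplies the omitted proofs.

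## 2 Related work

**Optimal picking sequences.** The probabilistic model is due to Bouveret and Lang [3]. Kalinowski et al. [10] compute expected utilities under impartial culture, and Mackin and Xia [12] evaluate sequential mechanisms under the Mallows model by simulation. Chernulich and Yenmez [4] study axiomatically how priority can compensate for quantity. The closest work is [2]. Our main algorithm extends its dynamic program, and our egalitarian algorithm uses the monotonicity behind its greedy algorithm.

**The Mallows model.** Désir et al. [5] compute choice probabilities for one Mallows ranking, and Kenig et al. [11] compute probabilities of partial orders. Lemma 8 is a dynamic program in this tradition. Regeneration in a single Mallows permutation was developed by Basu and Bhatnagar [1] and Gladkich and Peled [6], following the sequential construction of Gnedin and Olshanski [7]. Hoffman et al. [9] use a related decomposition for stable matchings. We borrow the regeneration idea, and apply it by showing that a single Mallows ranking dominates the picks of all agents together.

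**Approximation schemes.** Merging similar states of a dynamic program [15] and deleting periodically with a well-chosen offset [8] are classical techniques. We use both.

## 3 Preliminaries: the model

There are agents $a_1,\dots,a_n$ and goods $[m]=\{1,\dots,m\}$. Rankings are drawn independently from the Mallows model [13] with centre $1\succ\dots\succ m$ and rational dispersion $\phi\in(0,1)$. A ranking with $d$ inversions has probability proportional to $\phi^d$. The cases $\phi=0,1$ are solved exactly in [2].

Utilities are additive. An agent's good of rank $j$ is worth $s_j$, where $s_1\ge\dots\ge s_m\ge0$ are rational and $s_1>0$. A CSD is a vector $\mathbf k$ of $n$ nonnegative integers with sum $m$. We write $SW^U$, $SW^E$, $SW^N$ and $SW^G$ for the sum, minimum, product and geometric mean of the agents' expected utilities.

> **OptSD-Mallows-$\omega$**, for $\omega\in\{U,E,N,G\}$
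>
> **Input:** $n$, $m$ and $\mathbf s$, as well as $\phi$ unless it is fixed.
>
> **Find:** a CSD maximizing $SW^\omega$.

We assume $n\le m$. Otherwise the optimum is zero for $\omega\ne U$, and for $\omega=U$ we may replace $n$ by $m$.

A *prefix* $p$ is a sequence of at most $n$ positive integers with total $|p|\le m$. Appending $\kappa$ gives $p\kappa$. It suffices to optimize over prefixes, of length exactly $n$ if $\omega\ne U$. Indeed, agents with quota zero affect nobody, and leftover goods can go to the last agent. We use the following notation.

- $\rho^\kappa_\sigma(S)$ is $S$ without its $\min(\kappa,|S|)$ best goods under ranking $\sigma$.
- $F(\kappa,S)$ is the expected value of those best goods for a fresh Mallows ranking.
- $R(p)$ is the random set left after $p$, and $u(p,\kappa)=\mathbb E\,F(\kappa,R(p))$ for $1\le\kappa\le m-|p|$.
- $I_t=\{x\in[m]:x>t\}$ and $g(\kappa,t)=F(\kappa,I_t)$.
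- $\Lambda=1/(1-\phi)$ and $\lambda_j=1+\phi+\dots+\phi^{j-1}$.

Note that $\lambda_j/j$ is non-increasing, and that $\lambda_j\ge\Lambda(1-e^{-j/\Lambda})\ge\min(j,\Lambda)/2$.

Counting inversions gives three standard facts.

**(M1)** Given the goods in the first $t$ ranks, the others form a Mallows ranking. The next good is the $j$th smallest of them with probability $\phi^{j-1}/\lambda_{m-t}$.

**(M2)** Given the ranks of $1,\dots,x-1$, good $x$ takes the $j$th best free rank with probability $\phi^{j-1}/\lambda_{m-x+1}$. Hence the restriction to any $I_t$ is Mallows. Moreover, the numbers $\mathrm{inv}_x$ of goods larger than $x$ and ranked above $x$ are independent, with $\Pr(\mathrm{inv}_x\ge d)\le\phi^d$.

**(M3)** The set $A_r$ of the $r$ best goods equals a given $r$-set $A$ with probability proportional to $\phi^{\sum_{x\in A}x}$.

The next four lemmas are proved in Appendix A.

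**Lemma 1.**

(a) The set $\rho^\kappa_\sigma(S)$ grows with $S$ and shrinks with $\kappa$. Also, $|\rho^\kappa_\sigma(S)\setminus\rho^\kappa_\sigma(S')|\le|S\setminus S'|$.

(b) If $p'$ arises from $p$ by lowering or deleting entries, and $1\le\kappa'\le\kappa$, then $u(p',\kappa')\ge(\kappa'/\kappa)\,u(p,\kappa)$.

Now execute a prefix one pick at a time. Let $R_t$ be the set left after $t$ picks, and let pick $t$ be the $J_t$th smallest good of $R_{t-1}$. The *history* at time $t$ consists of each agent's ranking down to her latest pick.

**Lemma 2.** The following hold for every prefix.

(a) The execution can be coupled with i.i.d. variables $Z_t$, where $\Pr(Z_t>j)=\phi^j$, so that $J_t\le Z_t$ for all $t$. Given the history at time $t$, the later picks are independent of $Z_1,\dots,Z_t$.

(b) If $h\ge0$ is non-increasing, then $\mathbb E\sum_{x\in R_t}h(x)\le\sum_{x\in[m]} h(x)\,\phi^{(t+1-x)^+}$.

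(c) If $t\le m-2$ and $d\ge0$, the second smallest good of $R_t$ is at most $t+2-d$ with probability at most $m^2\phi^{2d}$.

**Lemma 3.** If $|S|=m-\tau\ge1$, then $F(\kappa,S)\ge g(\kappa,\tau)$. Moreover, every $S'\subseteq[m]$ satisfies
$$F(\kappa,S')\le F(\kappa,S)\Big(1+\frac1{\lambda_{m-\tau}}\sum_{x\in S'\setminus S}\phi^{-(\tau+1-x)^+}\Big).\tag{1}$$

A popular good that survives by accident may contribute much of an agent's expected utility. Such rare events are an obstacle to relative error bounds. We control them by averaging over the rankings of *two* consecutive agents.

**Lemma 4.** Let $qk$ be a prefix with total $\tau<m$, and let $V(S)=\mathbb E_\sigma F(\kappa,\rho^k_\sigma(S))$. Then
$$u(qk,\kappa)=\mathbb E\,V(R(q))\ge g(\kappa,\tau),\qquad \mathbb E\big[V(R(q))^2\big]\le m^9g(\kappa,\tau)^2.$$

## 4 Computing a near-optimal CSD

**Theorem 1.** Fix a rational $\phi\in(0,1)$ and $\omega\in\{U,E,N\}$. A deterministic algorithm, given $n,m,\mathbf s$ and $\epsilon\in(0,1)$, returns a CSD whose $SW^\omega$ is at least $1-\epsilon$ times the optimum. Its running time is polynomial in the input size and $1/\epsilon$, with degree depending on $\phi$.

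**Theorem 2.** Let $\phi$ be part of the input. A randomized algorithm returns, with probability at least $2/3$, a CSD whose $SW^\omega$ is at least $1-\epsilon$ times the optimum. Its running time is

(a) $f(\epsilon)$ times a fixed polynomial in the input size for $\omega\in\{U,G\}$, where $f(\epsilon)=2^{2^{O(1/\epsilon^2)}}$;

(b) polynomial in the input size and $1/\epsilon$ for $\omega=E$.

In this section, an oracle supplies estimates $\hat u$ with $e^{-\eta}u\le\hat u\le e^\eta u$. Proposition 2 implements it, deterministically for Theorem 1 and with randomization for Theorem 2. In the latter case, a union bound makes all calls correct with probability at least $2/3$.

### 4.1 A dynamic program over summaries

**Definition 1.** A *summary* is a function of a prefix that determines its length and total, and such that the summary of $p\kappa$ is determined by $\kappa$ and the summary of $p$.

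Let $\underline u(p,\kappa)$ be the minimum of $u(p',\kappa)$ over all $p'$ with the same summary as $p$. Define $\underline{SW}^\omega$ like $SW^\omega$, with $\underline u$ in place of $u$. Under prefix independence, the summary consisting of length and total gives $\underline u=u$. This is the case treated in [2].

Let $\oplus$ be sum, minimum or product for $\omega=U,E,G$, respectively.

**Algorithm 1.**

1. Store the empty prefix, with the neutral element of $\oplus$ as its value.
2. For $i=1,\dots,n$, form all extensions $p\kappa$ of stored prefixes of length $i-1$. Give $p\kappa$ the value $\mathrm{val}(p)\oplus\hat u(p,\kappa)$. For each summary, store one extension of largest value.
3. Return a stored prefix of largest value, among those of length $n$ if $\omega\ne U$.

**Proposition 1.** For $\omega\in\{U,E,G\}$, Algorithm 1 makes at most $m$ oracle calls per summary. Its output has welfare at least $e^{-2\eta}\max_{\mathbf k}\underline{SW}^\omega(\mathbf k)$.

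*Proof.* Fix $\mathbf k$ and put $p_i=(k_1,\dots,k_i)$. We claim that some stored prefix $p$ has the summary of $p_i$ and value at least $\bigoplus_{j\le i}e^{-\eta}\underline u(p_{j-1},k_j)$. This holds for $i=0$. If it holds for $i$, then the extension $pk_{i+1}$ is formed and has the summary of $p_{i+1}$. Since $\hat u(p,k_{i+1})\ge e^{-\eta}\underline u(p_i,k_{i+1})$, the claim holds for $i+1$. Finally, each true utility in the output is at least $e^{-\eta}$ times its estimate. ∎

### 4.2 Fixed dispersion

Let a nonempty prefix have partial sums $0=\tau_0<\dots<\tau_i$. Its *$M$-summary* consists of $i$ and the partial sums that are at least $\tau_{i-1}-M$. The empty prefix has its own summary. This satisfies Definition 1, and there are at most $(m+1)^32^M$ summaries. Theorem 1 rests on the following lemma.

**Lemma 5.** For fixed $\phi$ and $\eta\in(0,1/2)$, some $M=O_\phi(\log(m/\eta))$ ensures $\underline u\ge e^{-\eta}u$.

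*Proof.* Two nonempty prefixes with the same summary have the form $qk$ and $q'k$. Here $|q|=|q'|=b$, and $q,q'$ have the same partial sums in $[b-M,b]$. If $b\le M$, they coincide, so assume $b>M$.

Take the variables $Z_t$ of Lemma 2, and add independent copies for $t\le0$. Call $t$ a *cut* if $Z_{t-j}\le j+1$ for all $j\ge0$. The good taken at pick $t'$ is at most $t'-1+J_{t'}$. Hence $R_t=I_t$ at every cut $t\in[1,b]$.

Condition on the first cut in $[b-M,b]$ being $t$. This event involves only variables $Z_{t'}$ with $t'\le t$. The goods of $I_t$ are the largest of the current picker's unranked goods. By (M1) and (M2), her ranking of $I_t$ is Mallows, whatever the history. Later agents have fresh rankings, and the turns end at the same times under $q$ and $q'$. Thus $R(q)$ and $R(q')$ have the same conditional law. Their total variation distance $\Delta$ is therefore at most the probability that $[b-M,b]$ contains no cut.

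To bound this probability, inspect $Z_b,Z_{b-1},\dots$ until the first $j$ with $Z_{b-j}>j+1$. Put $X_1=j+1$, or $X_1=\infty$ if $b$ is a cut. If $X_1$ is finite, repeat from $b-X_1$ to obtain $X_2$, and so on. Each attempt uses uninspected variables, and
$$\Pr(X_1=d)\le\phi^d,\qquad \Pr(X_1=\infty)=\prod_{j\ge1}(1-\phi^j)>0.$$
By continuity, some $z\in(1,1/\phi)$ satisfies $\theta:=\mathbb E[z^{X_1};X_1<\infty]<1$. If $[b-M,b]$ has no cut, some finite sum $X_1+\dots+X_h$ exceeds $M$. Markov's inequality gives $\Delta\le z^{-M}\sum_{h\ge1}\theta^h$.

Let $P,P'$ be the laws of $R(q),R(q')$. By Cauchy–Schwarz and Lemma 4,
$$|u(qk,\kappa)-u(q'k,\kappa)|\le\Big(2\Delta\sum_S\big(P(S)+P'(S)\big)V(S)^2\Big)^{1/2}\le2\sqrt{m^9\Delta}\;g(\kappa,b+k).$$
For a suitable $M=O_\phi(\log(m/\eta))$, this is at most $\eta\,g(\kappa,b+k)\le\eta\,u(q'k,\kappa)$. ∎

*Proof of Theorem 1.* Run Algorithm 1 with $\eta=\epsilon/(3n)$ and the summary of Lemma 5. There are $(m/\epsilon)^{O_\phi(1)}$ summaries. The approximation ratio is at least $e^{-3\eta}$ for $U$, $E$ and $G$. For $N$ it is therefore at least $e^{-3\eta n}\ge1-\epsilon$. ∎

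### 4.3 Dispersion as part of the input

Cuts become rare as $\phi\to1$, so a different summary is needed. Set
$$\ell=\max(20,\lceil6/\epsilon\rceil),\quad K=4^{\ell^2},\quad\delta=\frac1{36K^3\ell^8},\quad L=\min(m,\Lambda),\quad w=\lceil\delta^2L\rceil.$$
Call a prefix *early* if its total is at most $\ell^2\Lambda$, and *late* otherwise. The summary records the length and the total. For an early prefix, it also records which *cells* $[cw,(c+1)w)$, $c=0,1,\dots$, contain a partial sum. This satisfies Definition 1. An early total is at most $\ell^2L$, so there are at most $(m+1)^2\,2^{\ell^2/\delta^2+1}$ summaries.

The next two lemmas are proved in Appendix B. The first holds because agents with small quotas behave almost like Plackett–Luce agents. The second says that, late in the sequence, moving slightly forward compensates for any history.

**Lemma 6.** If $p$ is early and $m-|p|\ge m/\ell$, then $\underline u(p,\kappa)\ge e^{-1/\ell}u(p,\kappa)$.

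**Lemma 7.** If $p$ is late, with total $\tau<m$, and $0\le\tau'\le\tau-\lfloor\tau/\ell\rfloor$, then $g(\kappa,\tau')\ge e^{-1/\ell}u(p,\kappa)$.

*Proof of Theorem 2(a).* Run Algorithm 1 with $\eta=1/\ell$. Let $\mathbf k$ be an optimal prefix, with utilities $u_i$. We delete some of its picks to obtain $\mathbf k'$ with
$$\underline{SW}^\omega(\mathbf k')\ge e^{-4/\ell}SW^\omega(\mathbf k).\tag{2}$$
Proposition 1 then gives the ratio $e^{-6/\ell}\ge1-\epsilon$.

Let $t_i,t'_i$ count the picks before $a_i$ in $\mathbf k,\mathbf k'$. If $k'_i\ge1$, let $\underline u'_i$ be her value of $\underline u$ in $\mathbf k'$, after zero entries are dropped. We claim that
$$\underline u'_i\ge e^{-1/\ell}\,(k'_i/k_i)\,u_i\tag{3}$$
whenever either (i) $t'_i\le t_i-\lfloor t_i/\ell\rfloor$, or (ii) $k'_j=1$ for all $j<i$.

In case (ii), her prefix is the only one with its length and total, so Lemma 1(b) suffices. In case (i), $t_i\le m-1$ gives
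$$m-t'_i\ge(m-t_i-1)+(t_i+1)/\ell\ge m/\ell.$$
If her prefix in $\mathbf k'$ is early, apply Lemmas 6 and 1(b). If it is late, so is her prefix in $\mathbf k$. Then Lemma 3 gives $\underline u'_i\ge g(k'_i,t'_i)$, and Lemmas 7 and 1(b) give (3).

Now choose $c$ uniformly from $\{0,\dots,\ell-1\}$.

*Utilitarian welfare.* Delete the picks whose number is congruent to $c$ modulo $\ell$. Condition (i) holds for every agent, and $\mathbb E\,k'_i=(1-1/\ell)k_i$. Summing (3) shows that some $c$ satisfies (2).

*Geometric mean.* Every agent keeps her first pick. Number the other picks $1,2,\dots$ in order, and call them *extra*. Put
$$B(j)=\Big\lfloor\frac{n+j+c}{\ell}\Big\rfloor,\qquad D(j)=\min(j,B(j)).$$
Then $D(0)=0$, and $D$ has increments $0$ or $1$. Delete extra pick $j$ exactly when $D(j)>D(j-1)$.

If $j$ extra picks precede $a_i$, then $t_i=i-1+j$ and $t'_i=t_i-D(j)$. Either $D(j)=j$, which gives (ii), or $D(j)=B(j)\ge\lfloor t_i/\ell\rfloor$, which gives (i). Thus (3) holds for every agent.

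Call a deletion *periodic* if $\ell$ divides $n+j+c$. Agent $a_i$ suffers $d_i\le\lceil(k_i-1)/\ell\rceil\le k_i/2$ periodic deletions, and $\mathbb E\,d_i\le k_i/\ell$. They lower the logarithm of her quota by at most $2d_i/k_i$.

The nonnegative quantity $B(j)-D(j)$ never increases, and it drops by one at each non-periodic deletion. So there are at most $B(0)$ such deletions, and $\mathbb E\,B(0)=n/\ell$. Each at most halves a quota. Hence
$$\mathbb E\sum_i\ln(k_i/k'_i)\le(2+\ln2)\,n/\ell\le3n/\ell.$$
Multiplying (3) over all agents shows that some $c$ satisfies (2). ∎

*Proof of Theorem 2(b).* Let $\eta=\epsilon/3$. Given a target $v$, give each agent in turn the least positive quota whose estimated utility is at least $v$. Declare failure if no such quota is available.

A successful run has egalitarian welfare at least $e^{-\eta}v$. If $v\le e^{-\eta}\mathrm{OPT}$, induction with Lemma 1(b) shows that the chosen quotas are at most those of a fixed optimum, so the run succeeds.

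Any given good is ranked first with probability at least $\phi^m/m$, so $\mathrm{OPT}\ge s_1\phi^m/m$. Try targets from $s_1\phi^m/(3m)$ to $ms_1$, with successive ratio $1+\eta$. There are polynomially many, and the largest successful one gives ratio at least $e^{-3\eta}\ge1-\epsilon$. ∎

## 5 Computing the expected utility of an agent

**Proposition 2.** Let $\eta\in(0,1/2)$. The value $u(p,\kappa)$ can be estimated within a factor $e^{\pm\eta}$

(a) with failure probability at most $\beta$, in time polynomial in the input size (including $\phi$), $1/\eta$ and $\log(1/\beta)$;

(b) deterministically for fixed $\phi$, in time polynomial in the input size and $1/\eta$.

The proof treats the last two agents exactly.

**Lemma 8.** Given $\phi,\mathbf s,S,S'$ and $k,\kappa\ge1$ with $k\le|S|$, both $\Pr(\rho^k_\sigma(S)=S')$ and $V(S)=\mathbb E_\sigma F(\kappa,\rho_\sigma^k(S))$ can be computed exactly in polynomial time.

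*Proof.* Fix a rank $t$, and label each good *above*, *at* or *below* according to its position relative to $t$. By (M2), a Markov chain generates the labels of $1,\dots,m$. Its state is the number $a$ of free ranks above $t$, together with a bit $b$ indicating whether $t$ is free. Good $x$ is labelled *above* with probability $\lambda_a/\lambda_{m-x+1}$, where $\lambda_0=0$, and *at* with probability $b\phi^a/\lambda_{m-x+1}$.

The $k$th pick from $S$ has rank $t$ exactly when the good labelled *at* lies in $S$ and exactly $k$ goods of $S$ are labelled *above* or *at*. These goods then form the agent's bundle. A forward pass through the chain with one counter computes the probability of this event. Requiring that the bundle be $S\setminus S'$ only restricts the label of each good. Summing over $t$ gives the first quantity.

For $V(S)$, run two independent chains side by side, with thresholds $t,t'$ and one counter each. A good is available to the second agent exactly when it lies in $S$ and the first chain labels it *below*. We obtain the probability that the first agent's $k$th pick has rank $t$ and the second agent's $j$th pick has rank $t'$. Multiply by $s_{t'}$, and sum over $t$, $t'$ and $j\le\kappa$. ∎

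*Proof of Proposition 2.* The empty prefix is immediate. Otherwise write $p=qk$, so that $u(p,\kappa)=\mathbb E\,V(R(q))$.

(a) Sample $R(q)$ using (M1), and evaluate $V$ by Lemma 8. By Lemma 4 and Chebyshev's inequality, an average of $O(m^9/\eta^2)$ samples has relative error at most $\eta/2$ with probability at least $3/4$. Return the median of $O(\log(2/\beta))$ such averages.

(b) Call a set $S$ of size $m-t$ *typical* if $I_{t+M}\subseteq S\subseteq I_{t-M}$. There are at most $4^M$ typical sets of each size. Lemma 2(b) gives $\Pr(R_t\not\subseteq I_{t-M})\le m\phi^M$. Also, $I_{t+M}\subseteq R_t$ unless one of $Z_1,\dots,Z_t$ exceeds $M$, which has probability at most $m\phi^M$.

Let $\mathcal E$ be the event that every turn of $q$ ends in a typical set. Then $\mathcal E$ fails with probability at most $2m^2\phi^M$. Using Lemma 8, propagate probabilities through the typical sets, turn by turn, to compute $\mathbb E[V(R(q));\mathcal E]$ exactly. By Cauchy–Schwarz and Lemma 4, the omitted contribution is at most $\sqrt{2m^{11}\phi^M}\,u(p,\kappa)$. Thus some $M=O_\phi(\log(m/\eta))$ gives relative error at most $\eta/2$.

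All ranking probabilities share a denominator of polynomial bit length. Hence all numbers in this computation have polynomial bit length. ∎

## 6 Discussion

First, one might hope to simplify the search by considering only non-decreasing quotas. Under prefix independence, Bouveret et al. prove that some egalitarian optimum is non-decreasing. In the arXiv version of [2], they conjecture the same for Nash welfare. For general scoring vectors, this is false.

**Proposition 3.** Consider impartial culture with $n=3$ and $m=48$, where $s_j=1$ for $j\le12$ and $s_j=0$ otherwise. No Nash-optimal CSD is non-decreasing.

*Proof.* Let $X$ be the number of the second agent's twelve best goods that the first agent leaves. It is hypergeometric, with mean $(48-k_1)/4$. The three expected utilities are $\min(k_1,12)$, $\mathbb E\min(k_2,X)$ and $k_3/4$.

For $\mathbf k=(12,9,27)$, the variable $X$ has mean $9$ and variance at most $9/4$. Hence $\mathbb E\min(9,X)=9-\frac12\mathbb E|X-9|\ge8.25$. The product is at least $12\cdot8.25\cdot6.75=668.25$.

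Now let $\mathbf k$ be non-decreasing, so $k_1\le16$. The second utility is at most $\min(k_2,(48-k_1)/4)$. If $k_1\ge10$, the product is at most $k_1(48-k_1)(48-2k_1)/16\le665$. If $k_1\le9$, maximizing over real $k_2$ bounds it by $3k_1(48-k_1)^2/64<642$. ∎

Second, our running times are theoretical. The degree in Theorem 1 grows as $\phi\to1$, and the dependence on $\epsilon$ in Theorem 2(a) is doubly exponential. We do not know whether utilitarian or Nash welfare admits a fully polynomial scheme when $\phi$ is part of the input. The complexity of exact optimization also remains open.

## 7 Conclusion

Three points emerge.

1. Near-optimal quotas for the Mallows model can be computed although prefix independence fails.
2. Averaging exactly over two consecutive agents gives multiplicative estimates of expected utility for every scoring vector.
3. Nash welfare may require giving an earlier agent more goods than a later one.

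The table compares the results for the Mallows model.

| | Egalitarian | Nash | Utilitarian |
|---|---|---|---|
| Bouveret et al. [2] | sampling, additive error | open | open |
| Fixed $\phi$, deterministic | FPTAS | FPTAS for the product | FPTAS |
| Input $\phi$, randomized | fully polynomial scheme | $f(\epsilon)\cdot\mathrm{poly}$ scheme for the geometric mean | $f(\epsilon)\cdot\mathrm{poly}$ scheme |

## Appendix A: Omitted proofs of Section 3

*Proof of Lemma 1.* A good of $S$ survives exactly when at least $\kappa$ goods of $S$ are ranked above it. This gives both monotonicity statements. Consequently, $\rho_\sigma^\kappa(S\cap S')$ lies in both $\rho_\sigma^\kappa(S)$ and $\rho_\sigma^\kappa(S')$. Its size is at least $|\rho_\sigma^\kappa(S)|-|S\setminus S'|$, which proves (a).

For (b), using the same rankings gives $R(p')\supseteq R(p)$. Moreover, the first $\kappa'$ of $\kappa$ picks carry at least a fraction $\kappa'/\kappa$ of their value. ∎

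*Proof of Lemma 2.* Fix the history at time $t-1$. Every good of $R_{t-1}$ is still unranked by the agent who makes pick $t$. Condition further on the sequence of unavailable goods that she ranks before that pick.

By (M1), the probability that $J_t=j$ is then proportional to $\phi^{b_j}$, where $b_j$ is the index, among her unranked goods, of the $j$th smallest available good. Since $b_{j+1}\ge b_j+1$, the ratio $\phi^{b_j}/\phi^j$ is non-increasing. Thus $J_t$ is stochastically dominated by a variable $Y_t$ with
$$\Pr(Y_t=j)=\phi^{j-1}/\lambda_{m-t+1},\qquad 1\le j\le m-t+1.$$
This remains true after averaging out the further conditioning. In turn, $Y_t$ is dominated by $Z_t$.

At each step, generate $J_t\le Y_t\le Z_t$ as quantiles of one fresh uniform variable. Then draw the rest of the new history from its conditional law, using fresh randomness. This proves (a).

By (M1), the independent variables $Y_t$ generate the top of a Mallows ranking. Let $C_t$ be the complement of its $t$ best goods. We claim that
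$$|R_t\cap[x]|\le|C_t\cap[x]|\quad\text{for all }x.$$
A strict inequality cannot be reversed in one step. If the counts are equal and the right one drops, then the left one drops too, since $J_t\le Y_t$. The claim follows by induction, so it suffices to prove (b) and (c) for $C_t$.

Good $x$ has rank at most $x+\mathrm{inv}_x$. Hence $\Pr(x\in C_t)\le\phi^{(t+1-x)^+}$, which gives (b).

If $x_j$ is the $j$th smallest good of $C_t$, then $t+j-x_j$ of the $t$ best goods are larger than $x_j$. So $x_2\le t+2-d$ forces both $\mathrm{inv}_{x_1}\ge d$ and $\mathrm{inv}_{x_2}\ge d$. Independence and a union bound over pairs of goods give (c). ∎

*Proof of Lemma 3.* Both inequalities are linear in $\mathbf s$, and $\mathbf s$ is a nonnegative combination of vectors consisting of $r$ ones followed by zeros. For such a vector, $F(\kappa,S)=\mathbb E\min(\kappa,|A_r\cap S|)$.

For goods $x\ne y$, pair each set $A$ that contains $x$ but not $y$ with $A-x+y$. By (M3), this exchange multiplies the probability by $\phi^{y-x}$. It follows that replacing $y\in S$ by a smaller good $x\notin S$ cannot decrease $F$. Every set of size $m-\tau$ arises from $I_\tau$ by such replacements, which proves the first inequality.

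For (1), we may replace $S'$ by $S\cup S'$. For $x\in S'$, put
$$c(x)=\mathbb E\big[\min(1,\kappa/|A_r\cap S'|);\ x\in A_r\big].$$
Then $F(\kappa,S')=\sum_{x\in S'}c(x)$ and $\sum_{y\in S}c(y)\le F(\kappa,S)$. For $x,y\in S'$, the exchange preserves $|A\cap S'|$, so $c(y)\ge\phi^{(y-x)^+}c(x)$. The $j$th smallest good of $S$ is at most $\tau+j$. Summing over $y\in S$ therefore gives
$$c(x)\,\phi^{(\tau+1-x)^+}\lambda_{m-\tau}\le F(\kappa,S).$$
Summing the resulting bounds on $c(x)$ over $x\in S'\setminus S$ proves (1). ∎

*Proof of Lemma 4.* Write $g=g(\kappa,\tau)$ and $b=|q|$. The lower bound follows from Lemma 3.

Let $S=\{x_1<x_2<\cdots\}$ have size $m-b\ge k+1$, and put $y=x_{k+1}$. Then $x_2+k-1\le y\le\tau+1$. A good $x\in S$ with $x<y$ survives $k$ picks only if some $y'\ge y$ is ranked above it. By (M3),
$$\Pr(y'\text{ above }x)\le\sum_r\Pr(y'\in A_r,\ x\notin A_r)\le m\phi^{y'-x}.$$
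So $x$ survives with probability at most $m^2\phi^{y-x}$. The same bound is trivial for $x\ge y$. Applying (1) with base set $I_\tau$ gives
$$V(S)\le g\,(1+\tau m^2\phi^{y-\tau-1})\le m^3g\,\phi^{-d},\qquad\text{where } d=b+2-x_2\in\{0,\dots,b\}.$$
For $S=R(q)$, Lemma 2(c) yields $\mathbb E\,\phi^{-2d}\le(b+1)m^2\le m^3$. ∎

## Appendix B: Omitted proofs of Section 4

*Proof of Lemma 6.* If $w=1$, the summary determines $p$. So assume $\delta^2L>1$. Then $w\le2\delta^2L$ and $\Lambda\ge2$, hence $\phi^{-\Lambda}\le4$. With $\tau=|p|$, we have
$$\tau\le\ell^2L,\qquad\phi^{-\tau}\le K,\qquad\lambda_{m-\tau}\ge\lambda_m/\ell\ge L/(2\ell).\tag{4}$$

For random sets $X,Y$ of the same fixed size, let $\mathsf d(X,Y)$ be the minimum of $\mathbb E|X\setminus Y|$ over all couplings. This is a metric on their laws. By Lemma 1(a), it does not increase when the same fresh agent takes her quota from each set, whatever the distribution of her ranking.

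*A reference process.* A *long gap* is a maximal run of empty cells lying between occupied cells and covering an interval $[a,a')$ with $a'-a\ge\delta L$. A single agent makes picks $a+1,\dots,a'$, and she makes at most $2w$ other picks. Call her *heavy*. There are at most $\ell^2/\delta$ heavy agents. The other agents are *light*, and have quota at most $\delta L+2w\le2\delta L$.

In the reference process, a fresh Mallows agent makes the picks of each long gap. Each of the other picks up to $\tau$ is a *Luce pick*, which takes an available good $x$ with probability proportional to $\phi^x$. A Luce pick is the turn of a fresh Plackett–Luce agent with quota one.

This process depends only on the summary of $p$. We pass from $p$ to it by replacing turns one at a time, from last to first. The distance between the final sets is at most the sum, over turns, of the largest distance that one replacement creates from a common starting set $S$.

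*A heavy turn.* Use the same Mallows ranking $\sigma$ in both versions. By Lemma 1(a), both outcomes are subsets of $\rho_\sigma^{a'-a}(S)$, and each omits at most $2w$ of its goods. Their distance is at most $2w$. All heavy turns together contribute at most $4\delta\ell^2L$.

*A light turn with quota $k$.* Reveal the agent's ranking from the top. Throughout her turn, at least $m-\tau$ goods are available and at most $\tau$ are unavailable. By (M1) and (4), the next revealed good is available with conditional probability at least
$$\phi^\tau\lambda_{m-\tau}/\lambda_m\ge1/(K\ell).$$
So her last pick has expected rank at most $kK\ell$.

Condition on the sequence of goods that she ranks above her $j$th pick, and let $H$ be its length. That pick is the available good $x$ with probability proportional to $\phi^{x-h_x}$, where $h_x\in[0,H]$ counts the goods of the sequence smaller than $x$. Each probability is thus at least $\phi^H$ times the corresponding Luce probability. The total variation distance is at most $1-\phi^H\le H/\Lambda$.

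Her $j$th pick can therefore be coupled with a Luce pick so that they differ with probability at most $kK\ell/\Lambda$. Replace her picks by Luce picks, again from last to first. This costs at most $k^2K\ell/\Lambda\le2\delta K\ell k$. All light turns together contribute at most $2\delta K\ell^3L$.

Thus $R(p)$ is within distance $3\delta K\ell^3L$ of the reference outcome. If $p'$ has the same summary as $p$, then
$$\mathsf d(R(p),R(p'))\le6\delta K\ell^3L.$$

*From sets to utilities.* Put $g=g(\kappa,\tau)$. For sets $S,S'$ of size $m-\tau$, inequalities (1) and (4) give
$$F(\kappa,S')\le F(\kappa,S)\big(1+2K\ell\,|S'\setminus S|/L\big).$$
Taking $S=I_\tau$ shows that $F\le3K\ell^3g$ on all sets of this size. Hence
$$F(\kappa,S')-F(\kappa,S)\le6K^2\ell^4g\,|S'\setminus S|/L.$$
Taking expectations under an optimal coupling, we obtain
$$u(p,\kappa)-u(p',\kappa)\le36\,\delta K^3\ell^7g=g/\ell\le u(p',\kappa)/\ell,$$
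where the last step uses Lemma 3. ∎

*Proof of Lemma 7.* Since $\tau>\ell^2\Lambda$, we have $\tau-\tau'\ge\tau/(2\ell)\ge\Lambda$. Hence $\lambda_{m-\tau'}\ge\Lambda/2$. Apply (1) with base set $I_{\tau'}$. Then apply Lemma 2(b) with $h(x)=\phi^{x-\tau'-1}$ for $x\le\tau'$, and $h(x)=0$ otherwise. This gives
$$\frac{u(p,\kappa)}{g(\kappa,\tau')}-1\le\frac{\tau'\phi^{\tau-\tau'}}{\lambda_{m-\tau'}}\le\frac{2\tau}{\Lambda}\,e^{-\tau/(2\ell\Lambda)}\le2\ell^2e^{-\ell/2}\le\frac1\ell.$$
The third inequality holds because $v\mapsto ve^{-v/(2\ell)}$ decreases for $v\ge2\ell$. The last holds because $\ell\ge20$. ∎
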